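# DEFICIENCY AND MEMORY OF RECURSIVE ESTIMATORS IN LOCATION FAMILIES WITH NONSMOOTH DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the order of the number of observations that are lost when a distribution function $F(\cdot-\theta)$, $0\le\theta\le1$, or its location $\theta$, must be estimated recursively with $m$ bits of memory. Here $F$ is known and has a positive density with finite moments whose score is piecewise smooth with a jump, as for the double exponential law. The estimators are arbitrary, may be randomized, and may use the sample size $n$. For $m\ge C\log^2n$, the minimax deficiency with respect to Pitman's estimator has the order $x\log^2(2+x)$, where $x=\sqrt n/m^2$, up to a bounded term. Thus a memory of order $n^{1/4}$ bits is necessary and sufficient for bounded deficiency. A recursive kernel estimator attains the optimal order. The corresponding result is proved for scores with power singularities of order less than $1/2$.

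## 1. Introduction

Suppose that independent observations $X_1,X_2,\ldots$ from a distribution function $F(\cdot-\theta)$ arrive one at a time. The function $F$ and its density $f$ are known, and $\theta\in[0,1]$ is unknown.

In this paper we ask how much accuracy must be given up if the observations are not stored. We measure it by the deficiency of Hodges and Lehmann [12], that is, in numbers of observations; see also Akahira [1]. For a smooth distribution function of unknown form, Reiss [17] and Falk [7] showed that kernel estimators save many observations over the empirical distribution function. Hirose [11] showed that recursive kernel estimators, which are meant to avoid storing the data, do so too. This raises the question of how the best recursive estimator compares with the best estimator of any kind, and how the comparison depends on the storage allowed.

First order theory does not settle this question. Sakrison [18] and Fabian [6] constructed asymptotically efficient recursive estimators, and Tierney [20] gave a recursive estimator with the limit law of the sample quantile. At the second order, the classical difficult case is the double exponential density $e^{-|x|}/2$. Fisher [8] found that the median loses information of order $\sqrt n$, and Daniels [5] studied this further. Fisher [9] recovered the loss by keeping the configuration of the whole sample. Sugiura and Naing [19] and Akahira and Takeuchi [2] examined the use of several central order statistics. All these procedures have access to the stored sample.

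There is also a literature on memory itself, surveyed by Berg, Ordentlich and Shayevitz [3]. Munro and Paterson [15] proved that finding the exact median of a randomly ordered sequence by comparisons in one pass takes storage of order $\sqrt n$. Guha and McGregor [10] and McGregor and Valiant [14] treated approximate medians. Braverman, Garg and Woodruff [4] proved lower bounds for keeping many counts at once. Wu, Wang and Deng [21] found the minimax risk for a normal mean under a memory constraint, up to constant factors. To our knowledge, none of this work determines the deficiency of the best recursive estimator when $\log f$ has a corner.

We shall determine its order under Assumption A of Section 3, both for the mean squared error and for the mean integrated squared error (MISE) used in [11]. If the score has a jump and $m\ge C\log^2n$ bits are available, the deficiency has the order
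$$\frac{\sqrt n}{m^2}\log^2\Bigl(2+\frac{\sqrt n}{m^2}\Bigr),$$
up to a bounded term. If the score has instead a power singularity of order $\alpha\in(0,1/2)$, this expression is multiplied by $n^{-\alpha}$. The lower bound requires no regularity of the estimator. In the double exponential case, the best equivariant estimator can therefore be matched to within a bounded number of observations with $n^{1/4}$ bits. This is far less storage than the exact median needs in [15].

The reason is as follows. After $j$ observations, $\theta$ is known to within $j^{-1/2}$, and $K$ registers cover this range with mesh $j^{-1/2}/K$. The best estimator turns out to be essentially a kernel estimator with bandwidth $n^{-1/2}$, so the mesh does little harm once $j>n/K^2$. About $\sqrt n/K^2$ of the earlier observations fall within one bandwidth of $\theta$, and this number is the deficiency. Its logarithm is the cost of one register.

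Section 2 defines recursive estimators with finite memory and constructs our estimator. Section 3 states the results on its risk and on the deficiency. All proofs are given in Section 4.

## 2. Recursive kernel estimators

Fix the sample size $n$. A *recursive procedure with $m$ bits* is a sequence of states
$$M_j=\Phi_j(M_{j-1},X_j,U_j),\qquad 1\le j\le n,$$
where $M_0$ is constant and each $M_j$ takes at most $2^m$ values. The $U_j$ are independent uniform variables, independent of the data. The $\Phi_j$ are arbitrary Borel maps, which may depend on $n$, $m$ and $f$. A *recursive estimator with $m$ bits* is any function of $M_n$.

We now construct a particular one. Put $\psi=-f'/f$, $I=\int\psi^2f$ and $h=(nI)^{-1/2}$. Let $\phi_h$ be the $N(0,h^2)$ density, and set
$$\psi_h=\psi*\phi_h,\qquad G_k(t)=\sum_{j=1}^k\psi_h(X_j-t).$$
Our estimator solves $G_n(t)=0$ approximately. For an interval $Q=[u,v]$ with midpoint $t_Q$, let
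$$g_Q(x)=\psi_h(x-t_Q)-\tfrac12\psi_h(x-u)-\tfrac12\psi_h(x-v),$$
and let $\Lambda_Q$ be the tent function of height one on $Q$. The Faber–Schauder expansion on $[-1,3]$ reads
$$G_n(t)=\frac{3-t}4G_n(-1)+\frac{1+t}4G_n(3)+\sum_Q\Lambda_Q(t)\sum_{j=1}^ng_Q(X_j),\tag{2.1}$$
where $Q$ runs over $[-1,3]$ and all intervals obtained from it by repeated bisection.

Let $K\ge1$ and $0\le\alpha<1/2$. *Stage $i$*, for $i\ge0$, consists of the times $j\le n$ with $4^{i-1}<j\le4^i$. Only nonempty stages are considered. For stages $i$ and lengths $\ell$, put
$$y_i=2^iKh,\quad \delta_i=h\max(y_i^{-1},y_i^{-3/4}),\quad p_\ell=\max(\ell,h),\quad a_\ell=\ell^2p_\ell^{\alpha-2}.$$
The procedure has four parts.

(a) Keep the running sums of $X_j$, $\psi_h(X_j+1)$ and $\psi_h(X_j-3)$, rounding each term down to a multiple of $1/n$. Let $c_i$ be the mean of the rounded observations preceding stage $i$, minus $\int xf(x)dx$. Put $c_0=0$.

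(b) Call $Q$ *active* in stage $i$ if
$$|Q|\ge\delta_i\{1+2^i\operatorname{dist}(Q,c_i)\}^2.$$
Each active interval has a register. A register starts from zero when its interval becomes active and is erased when the interval becomes inactive.

(c) Let $\varepsilon_{i,\ell}$ be the largest power of two not exceeding $a_\ell(\delta_i/\ell)^6$. At time $j$ in stage $i$, add $g_Q(X_j)$ to the register of each active $Q$, after rounding it at random and without bias to a neighbouring multiple of $\varepsilon_{i,|Q|}$. All roundings use independent randomization. The units do not increase with $i$, so a register always holds an integer multiple of its current unit.

(d) At time $n$, form $\tilde G$ from (2.1), using the stored sums and registers and taking zero for inactive intervals. Let $\Pi$ be the projection onto $[-1,3]$. Let $T_0$ be the projection of the final rounded mean minus $\int xf$, and set
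$$T_{k+1}=\Pi\{T_k+\tilde G(T_k)/(nI)\},\qquad k=0,1.$$

The estimator is $\tilde\theta_n=T_2$. If the stored numbers ever exceed the capacities specified in the proof of Proposition 3.2, the procedure stops and returns zero. The idea of keeping detail only near the current estimate goes back to [15].

## 3. Risk and deficiency

The following conditions are imposed in the rest of the paper. Write $\chi(x)=\operatorname{sgn}(x)|x|^\alpha$, where $0\le\alpha<1/2$.

**ASSUMPTION A:**

(A1) $f$ is positive and locally absolutely continuous, and has moments of all orders.

(A2) For a finite set $Z$ and constants $b_z$, not all zero,
$$\psi(x)=\sum_{z\in Z}b_z\chi(x-z)+\psi_0(x),$$
where $\psi_0$ is Lipschitz and has a bounded continuous second derivative off $Z$.

For $\alpha=0$, (A2) says that the score has a jump and is piecewise $C^2$, with finitely many pieces and bounded first and second derivatives.

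Throughout, $n$ is sufficiently large, and $c,C$ are positive constants depending only on $f$ unless otherwise stated. We write $\xi=O_*(b)$ if $\|\xi\|_\nu\le C_\nu b$ for every $1\le\nu<\infty$, where $\|\cdot\|_\nu$ is the $L^\nu$ norm.

Pitman's estimator [16] is
$$\hat\theta_n=\int tq(t)dt,\qquad q(t)=\prod_{j\le n}f(X_j-t)\Big/\int\prod_{j\le n}f(X_j-s)ds.$$
It has the least mean squared error among translation equivariant estimators. Let $\pi(t)=30t^2(1-t)^2$ on $[0,1]$ and $\pi=0$ elsewhere. The symbols $\mathbf P$ and $\mathbf E$ refer to the model in which $\theta$ has density $\pi$.

The first lemma collects elementary facts. The second shows that $\hat\theta_n$ nearly solves the kernel equation $G_n(t)=0$.

**LEMMA 3.1.** (i) $\hat\theta_n-\theta=O_*(n^{-1/2})$.

(ii) For $n/2\le k\le n$,
$$c(n-k)\le n^2E(\hat\theta_k-\hat\theta_n)^2\le C(n-k).$$

(iii) $\mathbf E\{\mathbf E[\theta\mid X_1,\ldots,X_n]-\hat\theta_n\}^2\le Cn^{-2}$. The same holds for every translate of $\pi$.

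**LEMMA 3.2.** We have $G_n(\hat\theta_n)=O_*(1)$. Moreover, with $w(t)=1+|t-\theta|/h$, uniformly for $1/h\le k\le n$,
$$\sup_t\frac{|G_k'(t)+kI|}{w(t)^2}=O_*\Bigl(\frac{1+h^\alpha\sqrt{kh}}h\Bigr).$$

The next two propositions determine how closely a recursive estimator can follow $\hat\theta_n$. Put
$$V_{n,m}=\frac{n^{1/2-\alpha}}{m^2}\log^2\Bigl(2+\frac{\sqrt n}{m^2}\Bigr).$$

**PROPOSITION 3.1.** If $m\ge\log n$, every recursive estimator $T$ with $m$ bits satisfies
$$1+n^2\,\mathbf E(T-\hat\theta_n)^2\ge cV_{n,m}.$$

**PROPOSITION 3.2.** There is a constant $C_0$ such that, for $m\ge C_0\log^2n$ and a suitable $K$, the estimator $\tilde\theta_n$ uses at most $m/2$ bits and
$$\sup_{0\le\theta\le2}n^2E_\theta(\tilde\theta_n-\hat\theta_n)^2\le C(1+V_{n,m}).$$

We consider either of the two risks
$$E_\theta(T-\theta)^2\qquad\text{and}\qquad E_\theta\int\{\hat F(x)-F(x-\theta)\}^2f(x-\theta)dx.$$
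In the second, which is the MISE, the estimate $\hat F$ may be any Borel function with values in $[0,1]$. Let $R_k$ be the risk of $\hat\theta_k$, respectively of $F(\cdot-\hat\theta_k)$. It does not depend on $\theta$. Let $R_n(m)$ be the infimum, over recursive estimators with $m$ bits, of the maximal risk on $0\le\theta\le1$. The *minimax deficiency* is
$$d_n(m)=n-\min\{k\ge1:R_k\le R_n(m)\}.$$

**THEOREM 3.1.** Under Assumption A, for either risk and all sufficiently large $n$,

(i) $d_n(m)\ge cV_{n,m}-C$ for all $m\ge\log n$;

(ii) $d_n(m)\le C(V_{n,m}+1)$ for all $m\ge C_0\log^2n$.

Since $d_n(m)$ does not increase with $m$, we obtain the memory needed for bounded deficiency.

**COROLLARY 3.1.** Under Assumption A, $d_n(m_n)$ is bounded as $n\to\infty$ if and only if
$$\liminf\frac{m_n}{n^{1/4}}>0\quad(\alpha=0),\qquad \liminf\frac{m_n}{n^{1/4-\alpha/2}\log n}>0\quad(0<\alpha<1/2).$$

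**Example 3.1.** Let $f(x)=e^{-|x|}/2$. Then $\alpha=0$ and $G_n=n(1-2\hat F_n)$, where $\hat F_n$ is the kernel distribution function estimator with normal kernel and bandwidth $n^{-1/2}$. Lemma 3.2 gives $\hat F_n(\hat\theta_n)=1/2+O_*(1/n)$. With $n^\gamma$ bits, $0<\gamma<1/4$, the deficiency has the order $n^{1/2-2\gamma}\log^2n$. With $n^{1/4}$ bits it is bounded.

**Example 3.2.** Let $f(x)$ be proportional to $\exp(-|x|^p)$, $1<p<3/2$. Then $\alpha=p-1$, and the memory needed for bounded deficiency has the order $n^{(3-2p)/4}\log n$.

**Remark 3.1.** The theorem gives the exact order but not a limiting constant. Below $C_0\log^2n$ bits we prove only the lower bound. In particular, with $O(\log n)$ bits at least a constant multiple of $n^{1/2-\alpha}$ observations is lost.

## 4. The proofs

We begin with some consequences of Assumption A. Since $|\psi(x)|\le C(1+|x|)$, both $f'$ and $(xf)'$ are integrable. Hence $f$ and $f'$ are bounded, and $0<I<\infty$. We shall use the standard bounds
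$$\int\bigl(\sqrt{f(x-t)}-\sqrt{f(x-s)}\bigr)^2dx\le\frac I4(t-s)^2,\qquad \|P_t^k-P_s^k\|_{TV}\le\sqrt{kI}\,|t-s|.\tag{4.1}$$

Let $\lambda(t)=E_0\psi(X_1-t)$. Then $\lambda'(t)=-\int f(x+t)d\psi(x)$, and $d\psi$ is the sum of a finite signed measure and a measure with bounded density. Therefore
$$\lambda(0)=0,\qquad\lambda'(0)=-I,\qquad\lambda'\text{ is Lipschitz}.\tag{4.2}$$

With $\chi_1=\chi*\phi_1$ we have $(\chi*\phi_h)(x)=h^\alpha\chi_1(x/h)$ and $|\chi_1''(u)|\le C(1+|u|)^{\alpha-2}$. Also $|(\psi_0*\phi_h)''(x)|\le C+C\sum_z\phi_h(x-z)$. Thus
$$|\psi_h''(x)|\le C+C\sum_z(h+|x-z|)^{\alpha-2}.$$
In addition, $|\psi_h(x)-\psi_h(x')|\le C|x-x'|^\alpha$ for $0<|x-x'|\le4$.

Let $Q\subset[-1,3]$ be any interval of length $\ell$. Use the last bound when $\ell>h$ and $x-t_Q$ is within $2\ell$ of $Z$, and use the bound on $\psi_h''$ otherwise. This gives
$$|g_Q(x)|\le C\ell^2+Ca_\ell\sum_z(1+|x-z-t_Q|/p_\ell)^{\alpha-2}.$$
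Together with (4.2), it yields, for every $\theta$,
$$|g_Q|\le Ca_\ell,\quad E_\theta|g_Q(X_1)|\le Ca_\ell p_\ell,\quad|E_\theta g_Q(X_1)|\le C\ell^2,\quad\sum_Q|g_Q|\le Ca_\ell p_\ell/\ell.\tag{4.3}$$
The sum is over any family of nonoverlapping subintervals of $[-1,3]$ of length $\ell$.

**PROOF OF LEMMA 3.1.** Work under $P_0$. Given $X=(X_1,\ldots,X_n)$, draw $\theta'$ from $q$. The conditional law of $X_1-\theta'$ given $X$ equals that of $X_1$ given the differences $X_j-X_1$. Hence $(X_1-\theta',\ldots,X_n-\theta')$ has the law of $X$, and $\hat\theta_n$ has conditional mean zero given the differences.

In particular, $\theta'=\bar X-(\bar X-\theta')$ is the difference of two variables distributed as the sample mean. So $\theta'=O_*(n^{-1/2})$, and (i) follows because $\hat\theta_n=E[\theta'\mid X]$.

For a function $g\ge0$, the Cauchy–Schwarz inequality applied to $\operatorname{Cov}_q(t,g)=\frac12\iint(t-s)\{g(t)-g(s)\}q(t)q(s)\,dt\,ds$ gives
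$$\frac{\operatorname{Cov}_q(t,g)^2}{\int gq}\le\iint(t-s)^2\bigl(\sqrt{g(t)}-\sqrt{g(s)}\bigr)^2q(t)q(s)\,dt\,ds.\tag{4.4}$$

The difference in (iii) equals $\operatorname{Cov}_q(t,\pi)/\int\pi q$. Under $\mathbf P$ the sample has density $(\int\pi q)\int\prod_jf(x_j-t)dt$. By (4.4) and equivariance, the expectation in (iii) is at most
$$E_0\Bigl[\theta'^2\int\bigl(\sqrt{\pi(t+\theta')}-\sqrt{\pi(t)}\bigr)^2dt\Bigr]\le CE_0\theta'^4\le Cn^{-2}.$$

For (ii), put $v_k=\operatorname{Var}\hat\theta_k$. By (i) and the Cramér–Rao inequality, $c/k\le v_k\le C/k$. Since $\hat\theta_k-\hat\theta_n$ is a function of the differences, $E(\hat\theta_k-\hat\theta_n)^2=v_k-v_n$. Combining the Pitman estimators of two subsamples linearly gives $1/v_n\ge1/v_k+1/v_{n-k}$ for $k<n$ (cf. Kagan [13]). This proves the lower bound.

Finally, $\hat\theta_{n+1}-\hat\theta_n=\operatorname{Cov}_q(t,g)/\int gq$ with $g(t)=f(X_{n+1}-t)$. This statistic is translation invariant, so its law is unchanged when $X_{n+1}$ is replaced by $X_{n+1}+\theta'$. Given $X$, the latter has density $\int f(x-t)q(t)dt$. Hence (4.4) and (4.1) give $v_n-v_{n+1}\le CE_0\theta'^4\le Cn^{-2}$. Summation proves the upper bound. ∎

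**PROOF OF LEMMA 3.2.** We may take $\theta=0$. Put
$$S_k(t)=\sum_{j\le k}\psi(X_j-t),\qquad r_k(t)=S_k(t)-S_k(0)+kIt.$$
We first show that
$$\sup_t|r_k(t)|/w(t)^2=O_*(1+h^\alpha\sqrt{kh}).\tag{4.5}$$

The score is a linear combination of nondecreasing functions $g$, each Lipschitz or a translate of $\chi$. For each of them $Eg(X_1-t)$ is Lipschitz in $t$. Since $\alpha<1/2$, we also have
$$E|g(X_1-t)-g(X_1-t-u)|^\nu\le C_\nu u^{1+\nu\alpha}\qquad(\nu\ge2,\ 0<u\le1).$$
By Rosenthal's inequality, an increment of the centered sum $\sum_{j\le k}\{g(X_j-t)-Eg(X_j-t)\}$ over a length $u\in[1/k,h]$ is $O_*(u^\alpha\sqrt{ku})$.

On an interval of length $h$, apply dyadic chaining in $L^\nu$, $\nu>2$, down to a mesh between $1/k$ and $2/k$. Between adjacent grid points the uncentered sum is monotone and its mean changes by $O(1)$. The oscillation of the centered sum on the interval is therefore $O_*(1+h^\alpha\sqrt{kh})$.

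On $[lh,(l+1)h]$, $l\in\mathbb Z$, the centered part of $r_k$ is bounded by a sum of $O(|l|+1)$ such oscillations. Divide by $w^2$ and sum the $\nu$th moments over $l$. Since $|Er_k(t)|\le Ckt^2\le Cw(t)^2$ by (4.2), we obtain (4.5).

Now $G_k(t)=S_k(0)-kIt+(r_k*\phi_h)(t)$. Differentiating the kernel proves the bound on $G_k'$.

Write $r=r_n$ and $\varphi=\phi_h(\cdot-\hat\theta_n)$. Since $(\log q)'=S_n$, we have $\int S_nq=0$. Therefore
$$S_n(t)=-nI(t-\hat\theta_n)+r(t)-\int rq.$$
As $h^{-2}=nI$, it follows that
$$\bigl(\log(q/\varphi)\bigr)'=r-\int rq,\qquad G_n(\hat\theta_n)=\int S_n\varphi=\int r(\varphi-q).$$
The Gaussian Poincaré inequality $\operatorname{Var}_\varphi g\le h^2\int g'^2\varphi$, applied to $g=\sqrt{q/\varphi}$, gives
$$\int(\sqrt q-\sqrt\varphi)^2\le2\operatorname{Var}_\varphi g\le\frac{h^2}2\int r^2q.$$
By the Cauchy–Schwarz inequality, $|G_n(\hat\theta_n)|\le h\int r^2(q+\varphi)$. The bounds on $\theta'$ and $\hat\theta_n$ in the preceding proof give $\int w^4(q+\varphi)=O_*(1)$. So (4.5) yields $G_n(\hat\theta_n)=O_*(h\sqrt n)=O_*(1)$. ∎

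Before proving Proposition 3.1 we give a lemma on memory. It is a variant of the bound for simultaneous counting in [4], from which we take the idea of adding up information over time scales.

**LEMMA 4.1.** Let the $X_j$ be independent with a common law. Suppose that $\sum_{k=1}^J|g_k|\le1$ and $E|g_k(X_1)|\le p\le1$ for each $k$. Let $Y(a,b)\in\mathbb R^J$ have coordinates $\sum_{a<j\le b}\{g_k(X_j)-Eg_k(X_j)\}$. Suppose that a recursive procedure with $m$ bits satisfies
$$E\bigl|E[Y(0,N)\mid M_N]\bigr|^2\ge\delta JpN$$
for some $\delta>0$. If $Np\ge C$, then $m\ge cJ\log(Np)$. Here $c$ and $C$ depend only on $\delta$.

**PROOF.** Let $\mathcal F_a$ be generated by $(X_j,U_j)$, $j\le a$. Put
$$\hat Y(a,b)=E[Y(a,b)\mid\mathcal F_a,M_b],\qquad u(a,b)=E|\hat Y(a,b)|^2\le Jp(b-a).$$
By the Markov property, $\hat Y(a,b)$ is a function of $(M_a,M_b)$, and for $a<b<b'$,
$$E[Y(a,b')\mid\mathcal F_a,M_b,M_{b'}]=\hat Y(a,b)+\hat Y(b,b').$$
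The two terms are orthogonal, so $u(a,b')\le u(a,b)+u(b,b')$.

Fix an integer $B\ge8/\delta$. Consider the lengths $L=B^i$, $i\ge1$, with $1/p\le L\le\delta N/4$. There are at least $c\log(Np)$ of them.

Cut $(0,N]$ into intervals of length $L$ and two shorter end pieces. The end pieces contribute at most $2JpL\le\delta JpN/2$ to the sum of the $u$'s. Using subadditivity and summing over the $L$ possible offsets, we get
$$\frac1N\sum_{t=L}^Nu(t-L,t)\ge\delta JpL/2.$$
Set $\xi_t=E[Y(t-L,t-L/B)\mid\mathcal F_{t-L},M_t]$. Since $u(t-L,t)\le2E|\xi_t|^2+2JpL/B$, we have $N^{-1}\sum_tE|\xi_t|^2\ge\delta JpL/8$. Each coordinate $\xi_{t,k}$ has fourth moment at most $C(pL)^2$. Hölder's inequality therefore gives
$$\frac1N\sum_{t=L}^N\sum_{k=1}^JE|\xi_{t,k}|\ge c_1J\sqrt{pL}\tag{4.6}$$
for some $c_1=c_1(\delta)\in(0,1]$.

Let $\sigma\in\{-1,1\}^J$ and $\kappa=c_1/2$. We have $|\sum\sigma_kg_k|\le1$ and $E(\sum\sigma_kg_k)^2\le Jp$. From $e^x\le1+x+x^2$ for $|x|\le1$ we obtain
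$$\log E\exp\bigl\{\kappa\,\sigma\cdot Y(t-L,t-L/B)/\sqrt{pL}\bigr\}\le\kappa^2J.$$
Use the inequality $KL(P'\|P)\ge E_{P'}g-\log E_Pe^g$. Take for $P$ the law of the block $(X_j,U_j)$, $t-L<j\le t-L/B$, for $P'$ its conditional law given $(\mathcal F_{t-L},M_t)$, and for $\sigma$ the signs of $\xi_t$. Averaging gives, with $H$ denoting entropy,
$$H(M_t\mid\mathcal F_{t-L})-H(M_t\mid\mathcal F_{t-L/B})\ge\frac{\kappa}{\sqrt{pL}}\sum_kE|\xi_{t,k}|-\kappa^2J.$$
For fixed $t$, the sum of the left sides over the lengths $L\le t$ telescopes to at most $m\log2$. Sum over $t$ and divide by $N$. By (4.6), each length contributes at least $c_1^2J/4$ on the right. This proves the lemma. ∎

**PROOF OF PROPOSITION 3.1.** The later observations select a point at which an early state must be able to evaluate the early kernel sum. This is in the spirit of the indexing reductions for medians in [10].

Write $\Delta^2=1+n^2\mathbf E(T-\hat\theta_n)^2$. If the assertion fails, there is a sequence of triples $(n,m,T)$ along which $\Delta^2=o(V_{n,m})$. Then $V_{n,m}\to\infty$, and so
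$$L:=\log(2+\sqrt n/m^2)\to\infty.$$
Eventually $K:=m/L\ge1$. Choose $A\to\infty$ with $A\le L$ and $A^2\Delta^2=o(V_{n,m})$. Put
$$N=\lfloor n/(AK)^2\rfloor,\qquad J=\lfloor\sqrt A\,K\rfloor,\qquad s=h^\alpha\sqrt{Nh}.$$
Then $s^2$ has the order $V_{n,m}/A^2$, and $Nh\ge c\sqrt n/m^2$. Thus, along the sequence,
$$N=o(n),\quad\Delta=o(s),\quad s\to\infty,\quad Jh\sqrt N\to0,\quad\log(Nh)\ge L/2.\tag{4.7}$$

*Step 1. The state $M_N$ nearly determines $G_N$ at a random point.* Let $\tau$ be the Pitman estimator based on $X_{N+1},\ldots,X_n$, and set
$$\hat G=-\sum_{j=N+1}^n\psi_h(X_j-T)+NI(T-\tau).$$
Then
$$G_N(\tau)-\hat G=G_n(T)+\int_T^\tau\{G_N'(t)+NI\}dt.$$
We have $T-\hat\theta_n=O_p(\Delta/n)=o_p(h)$. Lemma 3.1 gives $\tau-\hat\theta_n=O_p(\sqrt N/n)=o_p(h)$, and shows that all three points are within $O_p(h)$ of $\theta$. By Lemma 3.2, $G_n(T)=O_p(\Delta)$ and the integral is $O_p(s/h)|T-\tau|$. Hence there are numbers $\eta\to0$ with
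$$\mathbf P(|G_N(\tau)-\hat G|>\eta s)\to0.$$

*Step 2. It nearly determines $G_N$ at many fixed points under one law.* Define
$$e(\theta,t)=\inf_yP_\theta(|G_N(t)-y(M_N)|>2\eta s),$$
where $y$ runs over the rational-valued functions of the state. Given $\theta$ and $(X_j,U_j)_{j>N}$, the point $\tau$ is fixed and $\hat G$ is a function of $M_N$. So Step 1 gives $\mathbf Ee(\theta,\tau)\to0$.

By (4.1), $e$ is Lipschitz in its first argument with constant $\sqrt{NI}$. Since $\sqrt N(\tau-\theta)\to0$ in probability, $\mathbf Ee(\tau,\tau)\to0$. The error $\tau-\theta$ is independent of $\theta$ and tends to zero, so the density of $\tau$ converges uniformly to $\pi$. Thus $\int_{1/4}^{3/4}e(t,t)dt\to0$.

By averaging, we can choose $t_0\in[1/4,1/2]$ so that the points $t_k=t_0+kh$ satisfy $J^{-1}\sum_{k=0}^{2J}e(t_k,t_k)\to0$. The Lipschitz property and (4.7) then give
$$\frac1J\sum_{k=0}^{2J}e(t_0,t_k)\to0.\tag{4.8}$$

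*Step 3. Counting the bits.* Work under $P_{t_0}$. For $1\le k\le J$ let $Q_k=[t_{2k-2},t_{2k}]$, and let $Y_k$ be the centered sum of $g_{Q_k}(X_j)$ over $j\le N$.

Fix $z$ with $b_z\ne0$. Locally uniformly in $u$,
$$h^{-\alpha}g_{Q_k}(t_{2k-1}+z+hu)\to b_z\{\chi_1(u)-\tfrac12\chi_1(u+1)-\tfrac12\chi_1(u-1)\},$$
and the left side does not depend on $k$. The limit is not identically zero, since $\chi_1$ is strictly increasing and is $o(|u|)$ at infinity. As $f$ is positive and continuous, this and (4.3) give $EY_k^2\ge cs^2$ and $EY_k^4\le Cs^4$.

Let $Y_k'$ be a conditionally independent copy of $Y_k$ given $M_N$. Up to a constant, $Y_k$ is a fixed linear combination of three values of $G_N$. By (4.8), if $k$ is chosen uniformly at random, $(Y_k-Y_k')/s\to0$ in probability. The fourth moment bound makes this a convergence in mean square. Thus $\sum_kE\operatorname{Var}(Y_k\mid M_N)=o(Js^2)$, and
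$$\sum_kE\bigl(E[Y_k\mid M_N]\bigr)^2\ge cJs^2.$$
By (4.3), Lemma 4.1 applies to the functions $g_{Q_k}/(Ch^\alpha)$, with $p=h$ and a fixed $\delta>0$. It gives $m\ge cJL\ge c\sqrt A\,m$. This contradicts $A\to\infty$. ∎

**PROOF OF PROPOSITION 3.2.** We may assume $m\le n^{1/4}$, because $V_{n,m}$ is already bounded at $m=n^{1/4}$. Put
$$L=\log(2+\sqrt n/m^2),\qquad K=\kappa_0m/L,\qquad\mu=1/(K^2h),$$
where $\kappa_0<1$ is a small constant chosen below. If $C_0\ge1/\kappa_0$, then $\log n\le K\le n^{1/4}$. We note that
$$4^ih=\mu y_i^2,\qquad y_i\le CK,\qquad 1/n\le\delta_i\le1.$$
We analyse the procedure without capacities and show that they are exceeded with probability $O(n^{-3})$. In stage $i$, regard the rounded increments $\tilde g_{Q,j}$ as defined for all $Q$ with $|Q|\ge\delta_i$, active or not. Put $\tilde g_{Q,j}=0$ for shorter intervals.

*Step 1. Memory.* Give each sum in (a) the capacity $n^4$ in absolute value. These sums and the current $c_i$ take $O(\log n)$ bits. By Markov's inequality they overflow with probability $O(n^{-3})$.

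Fix a stage $i$ and a length $\ell=\rho\delta_i$, $\rho\ge1$. The active intervals of this length are consecutive, and their number $J$ satisfies
$$J\le2+2K\min(1,y_i^{-1/4})\rho^{-1/2}.\tag{4.9}$$

Consider any fixed run of $J$ consecutive intervals of length $\ell$. We have $|\tilde g_{Q,j}|\le Ca_\ell$ and $E[|\tilde g_{Q,j}|\mid X_j]\le|g_Q(X_j)|$. Take $\kappa=c\ell/(a_\ell p_\ell)$ with $c$ small. Using (4.3), and twice using $e^x\le1+2x$ on $[0,1]$, we get
$$E\exp\Bigl(\kappa\sum_Q|\tilde g_{Q,j}|\Bigr)\le E\exp\Bigl(2\kappa\sum_Q|g_Q(X_j)|\Bigr)\le\exp(C\kappa Ja_\ell p_\ell).$$
Hence, except with probability $n^{-10}$,
$$\sum_{j\le\min(4^i,n)}\sum_Q|\tilde g_{Q,j}|\le Ca_\ell\{4^ip_\ell J+(p_\ell/\ell)\log n\}.$$
By a union bound, this holds for all stages, lengths and runs except with probability $O(n^{-3})$.

Now $4^ip_\ell\le\rho\mu(1+y_i)^2$ and $p_\ell/\ell\le1+y_i$. So, measured in units $\varepsilon_{i,\ell}$, the active registers of length $\ell$ form an integer vector whose absolute values sum to at most
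$$S=C\rho^7(1+y_i)^2(\mu J+\log n).$$
We take $S$ as its capacity. There are at most $\{2e(1+S/J)\}^J$ such vectors, so they need at most
$$CJ\log\{2\rho(1+\mu)(1+y_i)\}+C\log n$$
bits. Summing over the $O(\log n)$ lengths and using (4.9), we find that the whole state needs at most
$$C\{K\log(2+\mu)+\log^2n\}$$
bits. Since $\log(2+\mu)\le C\{L+\log(1/\kappa_0)\}$, this is at most $m/2$ when $\kappa_0$ is small and then $C_0$ is large. With $\kappa_0$ now fixed, $h^{2\alpha}\mu\le CV_{n,m}$.

*Step 2. The error of $\tilde G$.* We claim that, uniformly for $0\le\theta\le2$,
$$\Xi:=\sup_{-1\le t\le3}\frac{|\tilde G(t)-G_n(t)|}{w(t)^7}=O_*(1+h^\alpha\sqrt\mu).\tag{4.10}$$

Let $S_{Q,i}=\sum_{j\le\min(4^i,n)}g_Q(X_j)$. Let $D_{Q,i}$ be the total rounding error for $Q$ in stage $i$, taken as zero if $|Q|<\delta_i$. The final register of $Q$ omits exactly the observations up to the end of the last stage in which $Q$ is inactive. Its error is therefore at most
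$$\sum_i\bigl\{1(Q\text{ is inactive in stage }i)\,|S_{Q,i}|+|D_{Q,i}|\bigr\}.$$

Put $w_Q=\min_Qw$ and $W_i=1+2^i|c_i-\theta|$. Then $W_i=O_*(1)$ uniformly in $i$. Since $2^ih\le C$, we have $1+2^i\operatorname{dist}(Q,c_i)\le CW_iw_Q$. So for $|Q|=\ell$,
$$1(Q\text{ is inactive in stage }i)\le C\min(1,\delta_i/\ell)^3W_i^6w_Q^6.$$

Fix $\nu\ge4$, and let the constants in this step depend on $\nu$. By (4.3) and Rosenthal's inequality,
$$\|S_{Q,i}\|_{2\nu}\le C\beta_i(\ell),\qquad\beta_i(\ell):=a_\ell(4^ip_\ell)^{1/2}+a_\ell(4^ip_\ell)^{1/(2\nu)}+4^i\ell^2.$$
A single rounding error is centered, is bounded by $\varepsilon_{i,\ell}$, and has variance at most $\varepsilon_{i,\ell}E|g_Q(X_1)|$. The same inequality thus gives $\|D_{Q,i}\|_{2\nu}\le C(\delta_i/\ell)^3\beta_i(\ell)$ for $\ell\ge\delta_i$.

The tents of a given length do not overlap. Bound the maximum over them by the $\nu$th root of the sum of $\nu$th powers, and use $\sum_{|Q|=\ell}w_Q^{-\nu}\le Cp_\ell/\ell$. The linear part of (2.1) has error at most one. Hence
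$$\|\Xi\|_\nu\le1+C\sum_i\sum_\ell\min(1,\delta_i/\ell)^3(p_\ell/\ell)^{1/4}\beta_i(\ell).$$
Each of the three terms of $(p_\ell/\ell)^{1/4}\beta_i(\ell)$ is a continuous piecewise power of $\ell$, with exponents in $[1/(2\nu),2]$. So the sum over dyadic $\ell$ is at most a constant times the value at $\ell=\delta_i$. It remains to sum these three values over $i$.

If $y_i\le1$, they are
$$h^\alpha\sqrt\mu\,y_i^{1/2-\alpha},\qquad\delta_i^\alpha(\mu y_i)^{1/(2\nu)},\qquad K^{-2}.$$
The first sums to $O(h^\alpha\sqrt\mu)$. The second is at most the first when $\mu y_i\ge1$, and sums to $O(1)$ over the other stages. The third sums to $O(1)$, since $K\ge\log n$.

If $y_i>1$, the first value is $h^\alpha\sqrt\mu\,y_i^{-5/16}$, and the second exceeds it by at most $y_i^{-21/16}$. The third is $K^{-2}y_i^{11/16}$, where $y_i\le CK$. Their sums are again $O(1+h^\alpha\sqrt\mu)$. This proves (4.10).

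*Step 3. The two correction steps.* Put $\zeta=1+h^\alpha\sqrt\mu\le Cn^{1/4}$. We have $|\Pi\hat\theta_n-\hat\theta_n|\le(\hat\theta_n-\theta)^2=O_*(1/n)$. If $w(T_k)=O_*(1)$, Lemma 3.2 and (4.10) therefore give
$$|T_{k+1}-\hat\theta_n|\le O_*(n^{-1/4})|T_k-\hat\theta_n|+O_*(\zeta/n).$$
Starting from $T_0-\hat\theta_n=O_*(n^{-1/2})$, we obtain $T_1-\hat\theta_n=O_*(n^{-3/4})$ and then $T_2-\hat\theta_n=O_*(\zeta/n)$. By Hölder's inequality, overflow adds $O(n^{-2})$ to the mean squared distance. Since $\zeta^2\le C(1+V_{n,m})$, the proof is complete. ∎

**PROOF OF THEOREM 3.1.** For any estimator based on $X_1,\ldots,X_n$, possibly randomized, define according to the risk
$$\Delta^2=n^2\mathbf E(T-\hat\theta_n)^2\quad\text{or}\quad\Delta^2=n^2\mathbf E\{\hat F(X_{n+1})-F(X_{n+1}-\hat\theta_n)\}^2.$$
We claim that its risk, averaged with respect to $\pi$ or any translate of $\pi$, equals
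$$R_n+n^{-2}\{\Delta^2+O(\Delta)\}.\tag{4.11}$$
For the squared error, expand the square around $\hat\theta_n$ and apply Lemma 3.1(iii) to the cross term.

The averaged MISE is $\mathbf E\{\hat F(X_{n+1})-F(X_{n+1}-\theta)\}^2$. By Lemma 3.1(ii) and (iii), $\mathbf E[\theta\mid X_1,\ldots,X_{n+1}]-\hat\theta_n$ has $L^2$ norm $O(1/n)$. Since $f$ and $f'$ are bounded, Taylor's formula gives the same bound for
$$\mathbf E[F(X_{n+1}-\theta)\mid X_1,\ldots,X_{n+1}]-F(X_{n+1}-\hat\theta_n).$$
This bounds the cross term and proves (4.11).

Next we pass from estimates of the distribution function to estimates of $\theta$. Let $T(\hat F)$ minimize $|\int_0^1\{\hat F(x)-F(x-t)\}dx|$ over $t\in[-1,3]$. Then $T(F(\cdot-t))=\Pi t$. Since $f$ is bounded below on compact sets,
$$|T(\hat F)-\Pi t|^2\le C\int\{\hat F(x)-F(x-t)\}^2f(x-\theta)dx\qquad(0\le\theta\le1).$$
Recall also that $\Pi\hat\theta_k-\hat\theta_k=O_*(1/k)$.

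Consequently, for either risk, Proposition 3.1 gives $\Delta^2\ge cV_{n,m}-C$ for every recursive estimator with $m\ge\log n$ bits. The maximal risk is at least the averaged risk, so (4.11) yields
$$n^2\{R_n(m)-R_n\}\ge cV_{n,m}-C.\tag{4.12}$$
In the same way, Lemma 3.1(ii) and (4.11), applied to the Pitman rule based on $k$ observations, give
$$c(n-k)-C\le n^2(R_k-R_n)\le C(n-k)\qquad(n/2\le k\le n).\tag{4.13}$$

For the upper bound, draw $\xi$ with density $\pi$, apply the procedure of Section 2 to the observations $X_j+\xi$, and subtract $\xi$ from the result. Call the outcome $T$, and use $F(\cdot-T)$ for the MISE. The risk at any $\theta\in[0,1]$ is the risk of the original procedure averaged over a translate of $\pi$ supported in $[0,2]$. By Proposition 3.2 and (4.11), it is at most $R_n+C(1+V_{n,m})n^{-2}$.

By (4.1), rounding $\xi$ down to a multiple of $n^{-3}$ changes this risk by $o(n^{-2})$. The rounded value can be stored in $O(\log n)$ bits. Hence, for $m\ge C_0\log^2n$,
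$$n^2\{R_n(m)-R_n\}\le C(1+V_{n,m}).\tag{4.14}$$

It remains to convert risks into sample sizes. Note that $V_{n,m}\le C\sqrt n$ for $m\ge\log n$.

If $V_{n,m}$ exceeds a sufficiently large constant, (4.12) and the upper bound in (4.13) give $R_k\le R_n(m)$ for $k=n-\lfloor cV_{n,m}\rfloor$, with $c$ small. Otherwise, (4.12) and the lower bound in (4.13), applied to the sample sizes $n$ and $n+C'$, give $R_{n+C'}\le R_n(m)$ for a large fixed integer $C'$. This proves (i).

For (ii), let $R_k\le R_n(m)$ and put $n'=\lceil n/2\rceil$. If $k<n'$, then (4.11) at sample size $n'$, together with (4.13), gives
$$R_k\ge R_{n'}-Cn^{-2}\ge R_n+c/n,$$
which contradicts (4.14). So $k\ge n'$, and (4.13) and (4.14) give $n-k\le C(1+V_{n,m})$. This proves (ii). ∎
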